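# Offline evaluation of bandit algorithms at nearly the cost of one run

Claude

*Autonomous unpublished manuscript*

We ask how much data must be logged from a $K$-armed bandit so that learning algorithms, *unknown at logging time*, can later be run on it for $T$ rounds. Existing evaluators need of order $KT$ rewards in the worst case. We give a method, `HEAR` or *heavy-tailed allocation and replay*, that logs $O(T\ln^5(T/\delta))$ rewards from Bernoulli, Gaussian, or other one-parameter exponential family arms. From this one log, it reproduces the law of the whole trajectory of *any monotone index policy* to within total variation $\delta$. Anytime UCB and Gaussian Thompson sampling are covered at a further polylogarithmic cost. We also prove that every method needs $\Omega(T\ln^2K)$ rewards, and that feeding the logged rewards to the algorithm in order needs $\Omega(KT)$, however they were collected.

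## 1 Problem definition

A bandit has $K\ge2$ arms with unknown reward laws $P_1,\dots,P_K$, and $T\ge K$ is a horizon. A *logger* pulls arms, possibly adaptively, and stores the results. Its *cost* is the number of pulls. Later, an *evaluator* receives the log and a bandit algorithm. It outputs either a failure or a trajectory, that is, $T$ pairs of an arm and a reward.

We say that the algorithm is *$\delta$-replayed* if the law of this output, over the randomness of both the log and the evaluator, is within total variation $\delta$ of the law of a real run. One log is then worth one real run of each algorithm. This is what is needed to compare algorithms, or to tune their parameters, without deploying them.

The replay method of Li et al. [7] logs uniformly random arms and uses $KT$ events on average to produce $T$ rounds. Its authors point to this factor $K$ as a limitation. Later variants use the data more efficiently in exchange for some bias [2, 9]. The queue method of Mandel et al. [8] hands the logged rewards of each arm to the algorithm in order, and may need $T$ rewards from every arm. Sharma and Suggala [13] meet the same factor when tuning bandit algorithms from offline tasks. They bound the data per task by $\min\{K,Q\}\,T$, where $Q$ is the expected number of pieces into which the algorithm's behavior divides the parameter range. They leave open how to collect data so as to minimize this cost.

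To see the difficulty, take nearly identical arms and a policy that explores briefly and then commits. Noise decides which arm it commits to, and different policies read the noise differently. Any arm may be asked for $T/2$ rewards, so it seems that all of them must be logged.

We avoid this by reversing the order of events. The logger chooses at random which arms receive many pulls. The evaluator then generates early rewards that lead the policy to those arms, with probabilities adjusted so that the law of the trajectory is preserved. For monotone index policies, this gives

$$c\,T\ln^2K\;\le\;\text{optimal cost}\;\le\;C\,T\ln^5(T/\delta).$$

For these policies, the question is thus settled up to logarithmic factors in bandits without contexts. No gap between the arms is assumed, and the policies need not have low regret.

## 2 Background and assumptions

### 2.1 Tapes and queues

Give each arm $a$ a *tape* $X_{a,1},X_{a,2},\dots$ of independent draws from $P_a$, and a *seed* $\omega_a$ uniform on $[0,1]$. The $n$-th pull of $a$ returns $X_{a,n}$. An algorithm sees the seeds and may use further independent randomness. The queue method runs the algorithm on the logged prefixes of the tapes, and fails when a prefix runs out.

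### 2.2 What prior work requires

When the algorithms are known in advance, they can share their tapes. Grill et al. [3] run many optimizers in parallel and draw a new sample only when a look-up finds none to reuse. In a bandit, this rule costs the sum over arms of the largest number of pulls that any algorithm makes on that arm. Meng et al. [10] show that such reuse compares two policies with $T+o(T)$ pulls when both have sublinear regret.

These savings require the algorithms to agree on where to spend their pulls. They may disagree when arms are nearly tied or when some algorithms explore too little, and a tuning procedure has to handle both cases. Dann et al. [1] couple the trajectories of several fixed policies in a Markov decision process to increase their overlap. We also build a coupling, but for policies that learn, and with only a logarithmic overhead in the horizon.

### 2.3 Our assumptions

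**Assumption 1.** The arms lie in one natural exponential family: $P_a(dx)\propto e^{\theta_ax}\rho(dx)$, where $\rho$ and $\theta_1,\dots,\theta_K$ are unknown.

Theorem 2 below needs only that the laws be totally ordered by stochastic dominance.

A *score* is a sequence of measurable functions $g_n:\mathbb R^n\times[0,1]\to[-\infty,\infty]$, each nondecreasing in its first $n$ arguments. We write

$$s_{a,n}=\big(g_n(X_{a,1},\dots,X_{a,n},\omega_a),\ \omega_a\big)$$

and compare these pairs lexicographically. They are defined whether or not the rewards have been observed.

**Definition 1.** An algorithm, given together with a score, is *$(B,\eta)$-selective* on a bandit if the following holds with probability at least $1-\eta$. For every $n\ge1$ and every arm $a$ pulled more than $n$ times, fewer than $BT/n$ arms $b$ satisfy $s_{b,n}>s_{a,n}$.

Thus an arm is pulled often only if it looks better than most, by any monotone criterion that the algorithm likes.

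An *index policy* gives an arm with rewards $x_1,\dots,x_n$ and seed $\omega$ the index $I_n(x_1,\dots,x_n,\omega)$, for $n\ge0$. It pulls the arm with the largest index, breaking ties by the larger seed. It is *monotone* if each $I_n$ is nondecreasing in the rewards. Examples are greedy, explore-then-commit, MOSS, KL-UCB with threshold $\ln T$, and UCB with bonus $\sqrt{\alpha\ln T/n}$ for any $\alpha\ge0$.

**Proposition 1.** *(a) Every monotone index policy is $(1,0)$-selective, with $g_n=\min_{0\le i\le n}I_i$.*

*(b) Let the rewards be 1-sub-Gaussian, and fix $\alpha>0$ and $\eta\in(0,1/2)$. Consider the algorithm that pulls each arm once and then, at round $u$, maximizes $\widehat\mu_a+Z_{a,u}/\sqrt{N_a}$, where $\widehat\mu_a$ and $N_a$ are the current empirical mean and number of pulls. With the empirical mean as score, it is $(B,\eta)$-selective with*

- *$B=O_\alpha(\ln(T/\eta))$ for anytime UCB, where $Z_{a,u}=\sqrt{\alpha\ln u}$;*
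- *$B=O_\alpha\big(\ln(T/\eta)(\ln 2T)^{8/\alpha}\big)$ for Gaussian Thompson sampling, where the $Z_{a,u}$ are independent $\mathcal N(0,\alpha)$.*

The proof is in Appendix D.

The problem is easy if all algorithms share one score and the logger knows it. The logger doubles the tape lengths repeatedly, and at length $n$ keeps only the $\lceil BT/n\rceil$ best remaining arms. This costs $O(BT\ln T)$. The queue method, with the same seeds, then succeeds on the event in Definition 1. By (b), this already handles anytime UCB with $\alpha$ in a fixed compact subset of $(0,\infty)$, without Assumption 1. The hard case is an *unknown score*.

## 3 The `HEAR` algorithm

### 3.1 Description of `HEAR`

Let $\ell=\lceil C_0\ln(T/\delta)\rceil$ for a large absolute constant $C_0$, and set

$$J=\lceil\log_2T\rceil,\qquad \bar n=2^J,\qquad D=\{1,2,4,\dots,\bar n\},$$

$$w_j=4\lceil BT/2^j\rceil+4\ell,\qquad m=K+2\sum_{j=0}^{J-1}2^jw_j .$$

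Note that $\ell\bar n\le m=O(BT\ell)$. The log has $J+1$ independent *stages*, each with its own tape for every arm.

**Logger.** For each stage $j=0,\dots,J$:

1. Give each arm an independent *level* $k\ge1$ with $\mathbb P(k=h)=2^{-h}$. Group the arms into *brackets* by the value of $\min(k,J)$. All arms start active.
2. In each bracket, for $t=1,2,4,\dots,\bar n$:
   - extend the tape of each active arm to length $4\ell t$;
   - draw a separate *test sample* of $\ell t$ rewards from each active arm;
   - keep active only the $\lceil128m/t\rceil$ arms with the largest test sums.

The evaluator is built on a routine for a single arm. Let $\tau$ be a stopping rule that sees a seed and then rewards, and that takes values in $D$. Its *record* is $(\omega,X_1,\dots,X_\tau)$. A *trial cut at $t$* draws a fresh seed and reads the next $\min(\tau,t)$ unused rewards of the tape.

**Draw$(\tau,k)$.**

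1. For $t\in D$ with $t<\bar n$, let $Z(t)$ be the number of successive trials cut at $t$ that fit in a fresh block of $\ell t$ rewards. For $h\ge0$, let $t_h$ be the smallest $t$ with $Z(t)\ge2^{h+3}\ell$, or $\bar n$ if there is none. Compute $Z(1),Z(2),Z(4),\dots$ only until $t_0\le\dots\le t_k$ are known.
2. If $t_{k-1}<t_k$, run $2^k\ell$ trials cut at $t_k$, and draw $i$ uniformly from $\{1,\dots,\ell\}$. If at least $i$ of the trials have $t_{k-1}<\tau\le t_k$, return the record of the $i$-th such trial.
3. If nothing was returned, run trials cut at $t_0$ until one has $\tau\le t_0$, and return its record.

The routine aborts if step 2 or step 3 would read more than $\ell t_k$ rewards.

Long records are therefore returned only at high levels. High levels are unlikely, and step 2 compensates by searching through proportionally more trials.

**Evaluator.** For each stage $j=0,\dots,J$:

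1. Let $\tau_j$ stop at the first $2^i$ with $0\le i<j$ at which the score pair is below $\lambda_i$, and at $2^j$ if there is none.
2. For each arm, call Draw with $\tau_j$ and with the arm's level and tape from stage $j$.
3. If $j<J$, let $\lambda_j$ be the $w_j$-th largest pair $s_{a,2^j}$ among the records of length $2^j$. If there are fewer than $w_j$ such records, let $\lambda_j=\bot$, which is below every pair.

Finally, run the algorithm on the seeds and rewards of the stage-$J$ records. Fail if Draw aborts, or if a tape or a record runs out.

Several ingredients are borrowed. The logger runs successive halving [4] on random brackets, as in [5, 15]. Compensating for a rarely chosen level is the principle of randomized multilevel estimation [12], and step 2 of Draw is a truncated linear Bernoulli factory [11]. The running minimum in Proposition 1(a) is Weber's prevailing charge [14].

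### 3.2 Upper bound on `HEAR`'s cost

**Theorem 1.** *Let $B\ge1$ and $\delta\in(0,1/2)$. The logger makes at most $C\,BT\ln^5(T/\delta)$ pulls, where $C$ is an absolute constant. Under Assumption 1, every $(B,\eta)$-selective algorithm is $(\delta+\eta)$-replayed.*

Appendix A outlines the proof and Appendix B gives it in full. The logger knows only $K$, $T$, $B$ and $\delta$. With $B=1$, it serves every monotone index policy.

For tuning, suppose that the rewards lie in $[0,1]$, fix $M$ candidate algorithms, and count a failure as reward zero. By Hoeffding's inequality, $\lceil\ln(2M/\beta)/(2\varepsilon^2)\rceil$ independent logs estimate all $M$ expected rewards per round to within $\varepsilon+\delta+\eta$, with probability at least $1-\beta$. The logs may come from independently drawn tasks, as in [13].

If the candidates are known while the data are collected, no parametric model is needed.

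**Theorem 2.** *Suppose that $P_1,\dots,P_K$ are totally ordered by first-order stochastic dominance, in an unknown order. Any $M$ given $(B,\eta)$-selective algorithms can each be $(\delta+\eta)$-replayed from one log of expected cost at most $C\,BT\ln^5(MT/\delta)$.*

This covers, for instance, additive noise with any common unknown law. The proof is in Appendix C.

## 4 Lower bounds

The next theorem shows that a better logger alone cannot give Theorem 1, that some logarithmic overhead is unavoidable, and that restrictions on both the algorithms and the arms are needed.

**Theorem 3.** *There are absolute constants $c>0$ and $K_0$ such that the following hold for $K\ge K_0$ and $T\ge2K\log_2^2K$.*

*(a) Let all arms be Bernoulli$(1/2)$. If the queue method completes each monotone index policy with probability at least $1/2$, then the logger has expected cost at least $cKT$. If $T\ge2K^{1+6\log_2^2K}$, the same holds with standard Gaussian arms, even for indices that depend only on the number of pulls and the empirical mean.*

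*(b) Any method that $(1/50)$-replays every monotone index policy on every unit-variance Gaussian bandit has expected cost at least $cT\ln^2K$ on one of these bandits.*

*(c) The bound in (b) becomes $cKT$ if non-monotone index policies are allowed, or if arbitrary reward laws are allowed.*

The proof is in Appendix E.

## 5 Conclusion

For monotone index policies on exponential family arms, the factor $K$ in offline evaluation can be replaced by a polylogarithm. Doing so requires changing the evaluator as well as the logger. Our guarantee is approximate rather than exactly unbiased, and its constants are large. The optimal power of the logarithm, between two and five, remains open, as does the extension to contextual bandits.

## References

1. C. Dann, M. Ghavamzadeh, T. Marinov. Multiple-policy high-confidence policy evaluation. AISTATS, 2023.
2. M. Dudík, D. Erhan, J. Langford, L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. UAI, 2012.
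3. J.-B. Grill, M. Valko, R. Munos. Black-box optimization of noisy functions with unknown smoothness. NeurIPS, 2015. arXiv:2605.02462.
4. Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
5. J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
6. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
7. L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. WSDM, 2011.
8. T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. AAAI, 2015.
9. J. Mary, P. Preux, O. Nicol. Improving offline evaluation of contextual bandit algorithms via bootstrapping techniques. ICML, 2014.
10. H. Meng, N. Chen, X. Gao. Design experiments to compare multi-armed bandit algorithms. arXiv preprint, 2026.
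11. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Annals of Applied Probability, 2005.
12. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
13. D. Sharma, A. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. AAAI, 2025.
14. R. Weber. On the Gittins index for multiarmed bandits. Annals of Applied Probability, 1992.
15. Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. ICML, 2023.

## A Proof sketch of Theorem 1

**First step.** Averaged over the level, Draw returns a record with nearly the right law. At level $k$, it goes beyond length $t$ only if $\mathbb E\min(\tau,t)$ is at least of order $2^{-k}t$.

**Second step.** The thresholds produce records that contain the whole run of the algorithm. Their expected lengths sum to at most $m$.

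**Third step.** If arm $b$ beats arm $a$ in the logger's test at length $t$, then its truncated expected record length is at least a quarter of that of $a$. This holds for all scores at once.

**Fourth step.** An arm that the evaluator needs therefore has only $O(m/t)$ rivals in its bracket, so the logger keeps it.

## B Full proof of Theorem 1

Call a probability *negligible* if it is at most $CT^Ce^{-\ell/C}$ for an absolute constant $C$. A sum of $T^{O(1)}$ such terms is negligible. Taking $C_0$ large makes the final sum at most $\delta$.

We use the following Chernoff bounds. If $S$ is a sum of independent variables in $[0,1]$ and $u>0$, then

$$\mathbb ES\le u/2\ \Rightarrow\ \mathbb P(S\ge u)\le e^{-u/6},\qquad \mathbb ES\ge2u\ \Rightarrow\ \mathbb P(S\le u)\le e^{-u/4}.\tag{1}$$

We first let the evaluator read unlimited tapes. The fourth step shows that it stays within the log.

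### B.1 First step

Fix an arm and a stopping rule $\tau$. Let $\psi(t)=\mathbb E[\min(\tau,t)]/t$. This function is positive and nonincreasing, and $\mathbb P(\tau>t)\le\psi(t)$.

**Lemma 1.** *(i) Draw reads at most $4\ell t_k$ rewards. Except with negligible probability, $\psi(t)>2^{-k-4}$ for all $t\in D$ with $t<t_k$.*

*(ii) For a random level with $\mathbb P(k=h)=2^{-h}$, the output is within negligible total variation of the law of a record.*

*Proof.* Step 1 reads fewer than $2\ell t_k$ rewards, and each other step reads at most $\ell t_k$. Every reward read is fresh. For the analysis we may therefore draw all the $Z(t)$ first, independently of $k$ and of the later trials.

We have $Z(t)\ge N$ exactly when $N$ independent copies of $\min(\tau,t)/t$ sum to at most $\ell$. Hence, except with negligible probability, for all $t<\bar n$ in $D$ and all $h\ge0$,

$$Z(t)\ge2^{h+3}\ell\ \Rightarrow\ \psi(t)<2^{-h-2},\qquad Z(t)<2^{h+3}\ell\ \Rightarrow\ \psi(t)>2^{-h-4}.\tag{2}$$

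Indeed, for each $t$ it suffices to apply (1) to the smallest $h$ with $\psi(t)\ge2^{-h-2}$, and to the largest $h$, if any, with $\psi(t)\le2^{-h-4}$. This proves (i).

For (ii), condition on values $Z(t)$ that satisfy (2). Let class $0$ be $\{\tau\le t_0\}$, and let class $h\ge1$ be $\{t_{h-1}<\tau\le t_h\}$, with probability $p_h$. The classes partition the records, since $Z(t)\le\ell t$ forces $t_h=\bar n$ for large $h$.

Suppose that $k=h$ and $t_{h-1}<t_h$. Then $t_{h-1}<\bar n$, so (2) gives

$$\max\{p_h,\psi(t_h)\}\le\psi(t_{h-1})<2^{-h-1}.$$

The total length of the trials in step 2, divided by $t_h$, thus has mean at most $\ell/2$. By (1), step 2 aborts with probability at most $e^{-\ell/6}$. Each trial in step 3 succeeds with probability at least $3/4$, so step 3 aborts with probability at most $4^{-\ell}$. It remains to analyze the routine without aborts.

Let $Y_h$ be the number of class-$h$ trials in step 2 at level $h$, so that $\mathbb EY_h=2^h\ell p_h\le\ell/2$. The routine returns a class-$h$ record with probability

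$$q_h=2^{-h}\,\mathbb E[\min(Y_h,\ell)]/\ell .$$

Summing the tail bound in (1) gives

$$0\le p_h-q_h=2^{-h}\,\mathbb E[(Y_h-\ell)_+]/\ell\le6\cdot2^{-h}e^{-\ell/6}.$$

Given their classes, the trials are independent and have the corresponding conditional laws. The output therefore has the correct law within each class. All the remaining mass goes to class $0$, so the total variation is $\sum_{h\ge1}(p_h-q_h)\le6e^{-\ell/6}$. ∎

### B.2 Second step

Write $\mathbb P_a$ and $\mathbb E_a$ for a fresh seed and tape of arm $a$, with the thresholds held fixed.

**Lemma 2.** *Except with negligible probability,*

$$\sum_a\mathbb E_a\tau_j\le m\quad\text{for all } j\le J.\tag{3}$$

*With unlimited tapes, the total variation between the evaluator's output and a real run is at most $\eta$ plus a negligible term.*

*Proof.* Given the earlier stages, the calls in stage $j$ use independent tapes and levels. By Lemma 1(ii), we may replace their outputs with exact independent records, at a negligible cost in total variation.

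Fix $j<J$, condition on the earlier stages, and define

$$F_j(\lambda)=\sum_a\mathbb P_a\big(\tau_j=2^j,\ s_{a,2^j}\ge\lambda\big).$$

This is the upper tail of a finite measure on pairs. The measure has no atoms, because the seeds have none. By the probability integral transform, $F_j$ maps it to Lebesgue measure on $[0,F_j(\bot)]$.

Consider the points $F_j(s_{a,2^j})$ of the records of length $2^j$. The number of them in $[0,u]$ is a sum of independent indicators with mean $\min(u,F_j(\bot))$. If $F_j(\lambda_j)>2w_j$, then $[0,2w_j]$ contains fewer than $w_j$ points, although the mean is $2w_j$. If $\lambda_j\ne\bot$ and $F_j(\lambda_j)<w_j/2$, then $[0,w_j/2]$ contains at least $w_j$ points. By (1), except with negligible probability,

$$F_j(\lambda_j)\le2w_j,\qquad\text{and}\qquad F_j(\lambda_j)\ge w_j/2\ \text{ if }\lambda_j\ne\bot.\tag{4}$$

For $i<j$ we have $\sum_a\mathbb P_a(\tau_j>2^i)=F_i(\lambda_i)$. Since $\tau_j=1+\sum_{i<j}2^i\mathbf 1\{\tau_j>2^i\}$, (4) implies (3).

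Now extend each stage-$J$ record with fresh rewards. Because $\tau_J$ is a stopping time, the seeds and extended tapes have exactly the law of Section 2.1, whatever the thresholds are. Running the algorithm on them gives a real run.

By (4) and (1), except with negligible probability, more than $w_j/4\ge BT/2^j$ records are longer than $2^j$ for every $j<J$ with $\lambda_j\ne\bot$. Their score pairs at length $2^j$ are at least $\lambda_j$. An arm whose record stops at $2^j<\bar n$ has its pair below $\lambda_j$. On the event in Definition 1, it is therefore pulled at most $2^j$ times. A record of length $\bar n\ge T$ cannot run out.

The real run thus stays within the records and equals the evaluator's output, except with probability $\eta$ plus a negligible term. ∎

### B.3 Third step

Fix a stage, and let $\psi_a(t)=\mathbb E_a[\min(\tau_j,t)]/t$. For a fixed seed, $\tau_j$ is nondecreasing in every reward. Coupling two tapes coordinate by coordinate gives

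$$P_b\text{ dominates }P_a\ \Rightarrow\ \psi_b(t)\ge\psi_a(t).\tag{5}$$

Under Assumption 1, this applies whenever $\theta_b\ge\theta_a$.

We also need to compare arms that are close. Let $H_{ab}^2=\int(\sqrt{dP_a}-\sqrt{dP_b})^2$.

**Lemma 3.** *If $tH_{ab}^2\le1/9$, then $\psi_b(t)\ge\psi_a(t)/4$.*

*Proof.* Let $\bar P=(P_a+P_b)/2$, and define $\bar\psi$ from $\bar P$ in the same way. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_a\|\bar P)\le\int\frac{(dP_a-dP_b)^2}{2(dP_a+dP_b)}\le H_{ab}^2 .$$

For a bounded stopping time, the divergence between the stopped samples is the expected sample size times the divergence per sample [6, Chapter 15]. The divergence between trials cut at $t$ under $P_a$ and under $\bar P$ is therefore at most $t\psi_a(t)H_{ab}^2\le\psi_a(t)/9$.

For any laws $R,R'$ and any function $f$ with values in $[0,1]$, the triangle inequality in $L^2$ gives

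$$\big|\sqrt{\mathbb E_Rf}-\sqrt{\mathbb E_{R'}f}\big|^2\le\int(\sqrt{dR}-\sqrt{dR'})^2\le\mathrm{KL}(R\|R').$$

Taking $f=\min(\tau_j,t)/t$ yields $\sqrt{\bar\psi(t)}\ge\frac23\sqrt{\psi_a(t)}$. The same argument for $b$ yields $\sqrt{\bar\psi(t)}\le\frac43\sqrt{\psi_b(t)}$. ∎

Let $S_a$ be the test sum of arm $a$ at length $t$. We define it for every arm, whether or not the logger draws it. If $\theta_b<\theta_a$, then

$$\mathbb P(S_b\ge S_a)\le\mathbb E\,e^{(\theta_a-\theta_b)(S_b-S_a)/2}=(1-H_{ab}^2/2)^{2\ell t}\le e^{-\ell tH_{ab}^2}.$$

This is negligible when $tH_{ab}^2>1/9$. All other pairs are covered by (5) or Lemma 3. Hence, except with negligible probability, for all stages, lengths and pairs of arms,

$$S_b\ge S_a\ \Rightarrow\ \psi_b(t)\ge\psi_a(t)/4.\tag{6}$$

### B.4 Fourth step

Fix a stage $j$ and condition on the earlier stages, which determine $\tau_j$. Suppose that $\sum_a\mathbb E_a\tau_j\le m$, as in (3). For $k<J$ and $t\in D$, the set

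$$G_{k,t}=\{b:\psi_b(t)>2^{-k-6}\}$$

has at most $2^{k+6}m/t$ elements. It is independent of the levels of stage $j$, so the number of its elements in bracket $k$ has mean at most $64m/t$. Since $m/t\ge\ell$, (1) shows that this number is below $128m/t$ except with negligible probability.

Let $a$ have level $k<J$, and let $t_k$ be the length computed by its call to Draw. For each $t<t_k$ in $D$, Lemma 1(i) gives $\psi_a(t)>2^{-k-4}$. By (6), every arm whose test sum is at least that of $a$ lies in $G_{k,t}$. So $a$ survives the test at length $t$. It is therefore still active at length $t_k$, and its logged tape holds the $4\ell t_k$ rewards that Draw may read.

Bracket $J$ has mean size $2^{1-J}K\le2$. By (1), except with negligible probability, it has fewer than $128\ell$ arms and loses none of them.

Thus the evaluator stays within the log except with negligible probability. Lemma 2 then gives the accuracy claim.

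For the cost, the round $t=1$ takes $5\ell K$ pulls per stage. A later round takes at most $5\ell t\lceil256m/t\rceil=O(\ell m)$ pulls per bracket. There are $J+1$ stages, $J$ brackets and $J+1$ rounds, so the total is $O(J^3\ell m)=O(BT\ell^5)$. ∎

## C Sharing samples among known algorithms

We prove Theorem 2. Take $\ell=\lceil C_0\ln(MT/\delta)\rceil$. Run the $M$ evaluators with the *same levels and tapes*, using the look-up rule of [3]: a tape entry is pulled only when some evaluator first asks for it. Each evaluator behaves as if it were alone with unlimited tapes. Lemmas 1 and 2 do not use Assumption 1, so the accuracy claim follows.

Let $a$ be the $r$-th best arm in the dominance order. By (3) and (5), $\psi_a(t)\le m/(rt)$. Lemma 1(i) at $t=t_k/2$ then gives $t_k\le2^{k+5}m/r$, which also holds if $t_k=1$. Except with probability $1/T$, no evaluator in any stage reads more than

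$$4\ell\min(\bar n,\ 2^{k+5}m/r)$$

entries of this arm's tape, simultaneously for all arms. This bound is the same for all $M$ algorithms.

Splitting the expectation over $k$ at $\log_2r$ bounds its mean by $4\ell(m/r)(32\log_2r+2)$. Summing over arms and stages gives $O(J\ell m\ln^2K)$. On the exceptional event the cost is at most $4\ell\bar nK(J+1)$, which adds $O(J\ell T)$ to the expectation. ∎

## D Selective algorithms

We prove Proposition 1.

**Part (a).** Let $a$ be pulled more than $n$ times, and let $s_{b,n}>s_{a,n}$. Let $i\le n$ attain the minimum that defines the score of $a$. When $a$ receives pull number $i+1$, its index and seed form the pair $s_{a,n}$. If $b$ had at most $n$ pulls at that time, its pair would be at least $s_{b,n}$, and $a$ would not be chosen. So every such $b$ has more than $n$ pulls, and there are fewer than $T/n$ of them.

**Part (b).** Let $\Lambda=\ln(T/\eta)$. Write $\mu_b$ for the mean of $P_b$, and $\widehat\mu_{b,i}$ for the mean of its first $i$ rewards. For some $C=C(\alpha)$, with probability at least $1-\eta/3$, all arms and all $i,u\le T$ satisfy

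$$|\widehat\mu_{b,i}-\mu_b|\le C\sqrt{\Lambda/i}\qquad\text{and}\qquad Z_{b,u}\le C\sqrt\Lambda .$$

Let $\kappa_n=2\sqrt{\ln(2\log_2(2n))}$. Call $b$ *$n$-good* if $\widehat\mu_{b,i}\ge\mu_b-\kappa_n/\sqrt i$ for all $i\le n$. By the sub-Gaussian maximal inequality, this fails on a given dyadic range of $i$ with probability at most $e^{-\kappa_n^2/4}$. So each arm is $n$-good with probability at least $1/2$, independently of the others.

Let $E_{a,n}=\{b:\mu_b\ge\mu_a-2C\sqrt{\Lambda/n}\}$. Take $B$ to be at least a large multiple of $\Lambda$. By (1), with probability at least $1-\eta/3$, a quarter of the arms of $E_{a,n}$ are $n$-good whenever $n\le T$ and $|E_{a,n}|\ge BT/n$.

Suppose that at round $u$, arm $a$ has $n$ pulls and at least $BT/n$ arms outscore it. Then $|E_{a,n}|\ge BT/n$ and $u>n\ge BT/K\ge B$. At most $BT/(8n)$ arms have more than $8n/B$ pulls. Hence at least $B/8$ of the $n$-good arms in $E_{a,n}$ have at most $8n/B$ pulls.

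If one of these arms has $Z_{b,u}\ge\kappa_n+1$, its index is at least

$$\mu_a-2C\sqrt{\Lambda/n}+\sqrt{B/(8n)}.$$

For $B>128C^2\Lambda$, this exceeds $\mu_a+2C\sqrt{\Lambda/n}$, which bounds the index of $a$. Then $a$ is not pulled.

For UCB, $\sqrt{\alpha\ln u}\ge\kappa_n+1$ holds once $B$ exceeds a constant depending on $\alpha$, because $u>n\ge B$.

For Thompson sampling, given the tapes and the past, each of these arms meets the condition independently with probability at least $c_\alpha(\ln2T)^{-8/\alpha}$. With the stated $B$, a union bound over $a$ and $u$ adds at most $\eta/3$ to the failure probability. ∎

## E Proof of the lower bounds

### E.1 The queue method

Let $q=\lfloor\log_2K\rfloor$. For $i\le q^2$, define checkpoints $n_i=i$ and bits $y_{a,i}=X_{a,i}$. Let $S$ consist of $q$ independent uniform draws from $\{1,\dots,q^2\}$, independent of everything else.

Consider the monotone index that equals $-1$ when $n=n_i$ for some $i\in S$ with $y_{a,i}=0$, and equals $0$ otherwise. An arm *passes* if all its bits in $S$ are one. The policy tries the arms in seed order and stays with the first that passes, giving it at least $T/2$ pulls. No arm passes with probability at most $(1-2^{-q})^K\le1/e$.

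Let $A$ be the set of arms with at least $T/2$ logged rewards, and let $\bar y_a$ be the mean of the $q^2$ bits of $a$. Given the tapes and the log, $a$ passes with probability $\bar y_a^{\,q}$. Moreover,

$$\mathbb E(2\bar y_a)^{2q}\le\mathbb Ee^{2q(2\bar y_a-1)}\le e^2 .$$

By the Cauchy–Schwarz inequality, the probability of completing the run, averaged over $S$, is at most

$$\frac1e+\mathbb E\sum_{a\in A}\bar y_a^{\,q}\ \le\ \frac1e+e\,2^{-q}\sqrt{K\,\mathbb E|A|}\ \le\ \frac1e+2e\sqrt{\mathbb E|A|/K}.$$

This must be at least $1/2$. So $\mathbb E|A|=\Omega(K)$, and the expected cost is $\Omega(KT)$.

For Gaussian arms, take $n_0=0$ and $n_i=K^{6i}$. Let $y_{a,i}$ indicate that the first $n_i$ rewards have a nonnegative sum. The corresponding indicators for the disjoint blocks $(n_{i-1},n_i]$ are independent fair bits. Each differs from $y_{a,i}$ with probability $\pi^{-1}\arcsin\sqrt{n_{i-1}/n_i}\le K^{-3}$. The same bound thus holds with an extra term $q^2/K^2$. This proves (a).

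### E.2 Arbitrary evaluators

Give arm $a$ the law $\mathcal N(\mu_a,1)$ with $\mu_a=-a\Delta+\xi_a$, where the $\xi_a$ are independent standard Gaussians and $\Delta$ is very large. It suffices to bound the cost averaged over this prior.

Let $N_a$ be the number of logged pulls of $a$. Given the log and the evaluator's output, $\mu_a$ is Gaussian with variance $1/(1+N_a)$, however the pulls were chosen.

Call $a$ *$n$-accurate* in a trajectory if it is pulled at least $n$ times and the mean of its first $n$ rewards is within $n^{-1/2}$ of $\mu_a$. Let $\gamma=1/2500$. Bounding the posterior density shows that the evaluator's output satisfies

$$\mathbb P(a\text{ is $n$-accurate})\le\mathbb P(1+N_a>\gamma n)+\tfrac1{50}\,\mathbb P(a\text{ is pulled at least $n$ times}).\tag{7}$$

**Part (b).** Take powers of two $r$ and $n$ with $8\le r\le K$ and $T/r\le n\le T/4$. Consider the monotone index

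$$I_0=2,\qquad I_i=\mathbf 1\{x_1>-(r+\tfrac12)\Delta\}\ \ (1\le i<n),\qquad I_i=-1\ \ (i\ge n).$$

With probability tending to one as $\Delta\to\infty$, this policy pulls each arm once and then serves arms $1,\dots,r$ in uniformly random order, bringing each to $n$ pulls. It completes at least $T/(4n)$ of them.

Let $f\in[0,1]$ be $n/T$ times the number of $n$-accurate arms in $(r/2,r]$. A standard Gaussian lies in $[-1,1]$ with probability above $0.68$. For large $\Delta$, a real run therefore has $\mathbb Ef\ge4/50$, and the evaluator's output has $\mathbb Ef\ge3/50$.

At most $T/n$ arms are pulled $n$ times in any trajectory. Summing (7) over $(r/2,r]$ thus gives

$$\sum_{r/2<a\le r}n\,\mathbb P(1+N_a>\gamma n)\ge T/25 .$$

There are at least $\log_2r-2$ admissible values of $n$, and the powers of two below any $x>0$ sum to at most $2x$. Hence

$$\sum_{r/2<a\le r}\mathbb E(1+N_a)\ge\gamma T(\log_2r-2)/50 .$$

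Summing over the disjoint blocks $(r/2,r]$ and subtracting $K$ proves (b).

**Part (c).** Without monotonicity, use $I_0=2$ and $I_i=\mathbf 1\{|x_1+a\Delta|<\Delta/2\}$ for $i\ge1$. For large $\Delta$, this policy commits to arm $a$ with probability close to one. With $n=\lfloor T/2\rfloor$, arm $a$ is $n$-accurate in a real run with probability at least $0.67$. By (7), $\mathbb P(1+N_a>\gamma n)\ge0.6$. This holds for every $a$, so the expected cost is $\Omega(KT)$.

For arbitrary reward laws, let arm $b$ pay $\xi_b+\sigma b\Delta$ plus standard Gaussian noise, where $\sigma$ is a fresh fair sign at each pull. Let $p=\lceil\log_2K\rceil+10$. For a target arm $a$, use the index $2$ for the first $p$ pulls and afterwards the monotone index

$$\mathbf 1\Big\{\max_{i\le p}x_i>(a-\tfrac12)\Delta\ \text{ and }\ \min_{i\le p}x_i>-(a+\tfrac12)\Delta\Big\}.$$

As $\Delta\to\infty$, arm $a$ is the only arm with index one, except with probability at most $K2^{-p}+o(1)$.

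Reveal the logged signs to the method. Define accuracy with respect to $\xi_a$, after subtracting $\operatorname{sign}(x)\,a\Delta$ from each reward $x$. The posterior of $\xi_a$ is again Gaussian with variance $1/(1+N_a)$, so (7) holds and the same argument gives $\Omega(KT)$. ∎
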